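# Stable Localization of Invariable Sparse Errors in Dynamic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of a dynamic network is seldom exact at all but a few nodes. One rather hopes to localize a few gross errors while ignoring small inaccuracies elsewhere. The spark of the network's gammoid concerns exactly sparse errors. It does not tell us when this hope is justified, or in which norms the inaccuracies have to be small.

Here, we allow an arbitrary continuous norm at every node and determine when some choice of norms makes localization stable. For nonlinear systems with generic Jacobians, the exact criterion is given by a new graph invariant, the *stable spark*. It can be computed in polynomial time when all nodes are potential error sources. For linear systems, we also determine the best null space constant over all norms, and thereby when convex optimization can succeed stably. The two sparks can differ widely. In a random $d$-regular network, $d$ sensors give spark $d+1$, but stable localization of a single error requires sensors at a positive fraction of all nodes.

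## 1 Introduction

In this paper, we ask when small inaccuracies can be ignored in the search for gross errors in a system of ordinary differential equations. Kahl, Weber and Kschischo [1] represent faults and model errors as unknown inputs. They call an input *invariable $k$-sparse* if it acts on a fixed set of at most $k$ state nodes, and their criterion for localizing such inputs is $2k<\operatorname{spark}\Gamma$, where $\Gamma$ is the gammoid of the network. One of their justifications for sparsity is that minor errors at the remaining nodes may be neglected.

This step needs an error bound for approximately sparse inputs. Such a bound is derived in [1] from a Restricted-Isometry-Property (RIP), but no linear system satisfies this hypothesis (Proposition 1). One might blame the norm: a rapidly oscillating error far from the sensors is hardly visible and should perhaps count as small. We therefore ask for which networks *any* assignment of norms to the nodes gives a valid bound.

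Bounds of this kind are known as instance optimality. For given norms they are equivalent to null space properties [2], also in infinite dimensions [3], and they have recently been obtained for nonlinear observations of finite-dimensional vectors [4]. For sampled linear systems there are sufficient incoherence conditions for the group LASSO [5], as well as exact conditions for $\ell_1$-recovery of inputs with varying support [6]. To our knowledge, the existence of suitable norms in continuous time has not been studied. The integer node labels in our criterion are in the tradition of Douglis–Nirenberg weights [7] and Pryce's offsets [8]. They are also related to the description of infinite zeros by shortest linkings [9] and to valuated strict gammoids [10]. Our main point is that these labels are necessary, whichever norms are used.

We obtain the following results.

1. An exact graphical criterion for stable localization in nonlinear systems, with explicit norms whenever it is satisfied.
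2. A polynomial-time algorithm for this criterion when no node is excluded as an error source.
3. For linear systems with arbitrary edge weights, the optimal null space constant over all norms and an exact criterion for stable convex recovery.
4. A lower bound on the number of sensors, which is linear in the size of a random regular network.

The theorems are proved in the Supplemental Text.

## 2 Background

### 2.1 Dynamic systems and their gammoids

We consider the system

$$\dot x=f(x)+w,\qquad x(0)=x_0,\qquad y=(x_i)_{i\in Z}\tag{1}$$

on a finite interval $[0,T]$, with smooth $f:\mathbb R^N\to\mathbb R^N$. The node set $\mathcal N=\{1,\dots,N\}$ consists of the set $Z$ of $P$ sensors and a nonempty set $U$ of hidden nodes. The unknown input is supported in a ground set $\mathcal L\subseteq\mathcal N$ of size $L\ge1$. We denote the space of smooth inputs with this support by $\mathcal W$. The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere.

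We assume that the solution $\bar x$ for $w=0$ exists on $[0,T]$, so that the input-output map $\Phi:w\mapsto y$ is defined for small inputs. We put $A(t)=Df(\bar x(t))$. For linear systems, $f(x)=Ax$, we take $x_0=0$.

The influence graph $g$ has an edge $u\to j$, $u\ne j$, if $\partial f_j/\partial x_u\not\equiv0$. Every node is assumed to have a path to $Z$. A set $S\subseteq\mathcal L$ is independent in the gammoid $\Gamma=(\mathcal L,g,Z)$ if $|S|$ node-disjoint paths lead from $S$ into $Z$. The spark is the least size of a dependent set, or $\infty$ if there is none.

For $u\in U$, let $\Lambda(u)$ consist of $u$ and its out-neighbours, and let $\Lambda(X)=\bigcup_{u\in X}\Lambda(u)$. By [11], $S$ is independent exactly if the hidden nodes $u$ can be matched to distinct elements of $\Lambda(u)\setminus S$. By Hall's theorem, this means

$$|\Lambda(X)\setminus S|\ge|X|\qquad\text{for all }X\subseteq U.\tag{2}$$

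### 2.2 Norms and convex optimization

**Definition 1.** *A family $\nu=(\nu_i)_{i\in\mathcal L}$ of norms on $C^\infty[0,T]$ is **admissible** if each $\nu_i$ is bounded by a multiple of some $C^m$-norm. We write*

$$\nu(w)=\sum_i\nu_i(w_i),\qquad \sigma_k(w)=\min_{|S|\le k}\nu(w_{S^c}).$$

Admissibility just means continuity on $C^\infty[0,T]$. It covers weighted Lebesgue norms and Sobolev or Besov norms of any order, with a different choice at each node. The associated convex problem is

$$\text{minimize }\nu(w)\quad\text{subject to}\quad\|\Phi(w)-y^{\rm data}\|_{L^2}\le\epsilon.\tag{3}$$

In [1], all $\nu_i$ equal the $L^p$-norm. The RIP used there requires in particular that $\|\Phi(w)\|\ge c\|w\|$ in Lebesgue norms for all invariable $1$-sparse $w$, with a constant $c>0$.

**Proposition 1.** *No linear system has this RIP. If $\mathcal L=\mathcal N$, then (3) with $L^p$-norms fails to recover some invariable $1$-sparse input from exact data.*

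Indeed, $\Phi(\sin(nt)e_i)\to0$ uniformly as $n\to\infty$. For the second claim, take $u\in U$ and $h=\sin(nt)e_u$. Then $v=\dot h-Ah$ has zero output. The norm of $v_u$ grows like $n$, while the other components stay bounded. For large $n$, the input $v_ue_u-v$ therefore explains the output of $v_ue_u$ at a lower cost.

## 3 Results

### 3.1 Stable localization and the stable spark for nonlinear systems

**Definition 2.** *The system is **$k$-stable** if there are an admissible $\nu$, an integer $m$ and constants $C,\rho>0$ such that*

$$\nu(w-w')\le C\big(\sigma_k(w)+\sigma_k(w')+\|\Phi(w)-\Phi(w')\|_{C^m}\big)\tag{4}$$

*for all $w,w'\in\mathcal W$ of $C^m$-norm less than $\rho$.*

As in [2, 3], this expresses that some method, of whatever complexity, reconstructs the true input $w^*$ from data of accuracy $\epsilon>0$ with

$$\nu(\hat w-w^*)\le C\big(\sigma_k(w^*)+\epsilon\big).\tag{5}$$

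To get (4) from (5), apply the method to data compatible with both $w$ and $w'$. For the converse, choose a compatible input whose $\sigma_k$ is within $\epsilon$ of the infimum. Up to constants, (5) has the form of the bound in [1, Theorem 6].

**Definition 3.** *A **depth function** is a vector $a\in\mathbb Z^{\mathcal N}$. For $u\in U$ let*

$$b_u=\min_{j\in\Lambda(u)}(a_j-\delta_{ju}),$$

*where $\delta_{ju}$ is the Kronecker symbol, and let $\Lambda_a(u)$ be the set of minimizing $j$. A set $S\subseteq\mathcal N$ is **$a$-independent** if (2) holds with $\Lambda_a$ in place of $\Lambda$. The **stable spark**, $\operatorname{spark}^*\Gamma$, is the supremum of the integers $q$ for which a single depth function $a$ makes all $S\subseteq\mathcal L$ with $|S|<q$ $a$-independent.*

Adding a constant to $a$ does not change $\Lambda_a$. If $a_j$ is the distance from $j$ to $Z$, then $a$-independence means that $S$ is linked into $Z$ along shortest paths. This is true of every singleton, so

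$$2\le\operatorname{spark}^*\Gamma\le\operatorname{spark}\Gamma.$$

As with other structural criteria, we have to exclude cancellations. The *leading matrix* $J_a(A)\in\mathbb R^{\mathcal N\times U}$ has entry zero at $(j,u)$ unless $j\in\Lambda_a(u)$. In that case the entry is $1$ for $j=u$ and $-A_{ju}$ otherwise. We call $A$ **generic** if, for all $a$, a square submatrix of $J_a(A)$ is invertible whenever its columns $u$ can be matched to distinct rows in $\Lambda_a(u)$. Different matchings give different monomials in the determinant. Thus only the zeros of finitely many nonzero polynomials in the edge weights are excluded.

**Theorem 1.** *Let $k\ge1$.*

1. *If $2k<\operatorname{spark}^*\Gamma$ and $A(t)$ is generic for all $t\in[0,T]$, then the system is $k$-stable.*
2. *If the system is $k$-stable and $A(T)$ is generic, then $2k<\operatorname{spark}^*\Gamma$.*

In particular, the criterion is exact for generic linear systems, at equilibria with a generic Jacobian, and on short intervals when $Df(x_0)$ is generic.

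The norms in part 1 are explicit. Let $(I\psi)(t)=\int_0^t\psi$, and shift a depth function witnessing the criterion so that $a\ge1$. Then (4) holds with $\nu_i(\psi)=\|I^{a_i}\psi\|_{L^p}$ for any $1\le p\le\infty$, and the output difference need only be measured in $L^p$.

The definition of the stable spark involves infinitely many depth functions and exponentially many sets. Nevertheless, a variant of the Hungarian method [12] computes it.

**Theorem 2.** *For $\mathcal L=\mathcal N$, the stable spark and a depth function attaining it can be computed in time polynomial in $N$.*

### 3.2 The best null space constant of a linear system

In this subsection and the next, the system is linear and need not be generic. Recovery by (3) is governed by the null space constant

$$\theta_r(\nu)=\sup\left\{\frac{\nu(v_S)}{\nu(v)}:\ 0\ne v\in\mathcal W,\ \Phi(v)=0,\ |S|\le r\right\}.$$

Let $H(s)$ be the $P\times L$ transfer matrix and $\mathcal K\subseteq\mathbb R(s)^{\mathcal L}$ its kernel over the rational functions.

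**Definition 4.** *For $a\in\mathbb Z^{\mathcal L}$, the **leading null space** $V_a\subseteq\mathbb R^{\mathcal L}$ consists of all finite limits $\lim_{s\to\infty}(s^{-a_i}v_i(s))_i$ with $v\in\mathcal K$. For positive weights $\gamma_i$ let*

$$\theta_r(a,\gamma)=\sup\left\{\frac{\sum_{i\in S}\gamma_i|z_i|}{\sum_i\gamma_i|z_i|}:\ 0\neq z\in V_a,\ |S|\le r\right\}.$$

Empty suprema are zero. The next theorem reduces the optimization over all norms to these finite-dimensional constants.

**Theorem 3.** *For every linear system and every $r\ge1$,*

$$\inf_{\nu\text{ admissible}}\theta_r(\nu)=\inf_{a,\gamma}\theta_r(a,\gamma).\tag{6}$$

*Moreover, let $\theta>\theta_r(a,\gamma)$. After adding a sufficiently large constant to $a$, and for sufficiently large $\lambda$, the norms*

$$\nu_i(\psi)=\gamma_i\|e^{-\lambda t}I^{a_i}\psi\|_{L^2}\tag{7}$$

*satisfy, with some constant $C$,*

$$\nu(v_S)\le\theta\,\nu(v)+C\|\Phi(v)\|_{L^2}\qquad(v\in\mathcal W,\ |S|\le r).\tag{8}$$

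### 3.3 Convex optimization with optimal norms

We say that (3) *recovers $k$ errors stably* if (5) holds for all $\epsilon\ge0$, all data, and all feasible $w^*,\hat w\in\mathcal W$ with $\nu(\hat w)\le\nu(w^*)$. This covers minimizers without presupposing their existence. We say that it *recovers $k$ errors exactly* if every invariable $k$-sparse input is the unique minimizer for its own output and $\epsilon=0$.

If $H$ has no zero column, its mutual coherence $\mu(s)$ is the largest absolute inner product between two different normalized columns of $H(s)$.

**Theorem 4.** *Consider a linear system.*

1. *There are admissible norms for which (3) recovers $k$ errors stably if and only if $\theta_k(a,\gamma)<1/2$ for some $a,\gamma$. The norms (7) then do so.*
2. *This condition holds if $(2k-1)\lim_{s\to\infty}\mu(s)<1$.*
3. *For generic $A$ and $k=1$, it holds if and only if $\operatorname{spark}^*\Gamma\ge3$.*
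4. *For generic $A$, exact recovery of $k$ errors with any admissible norms requires $\operatorname{spark}^*\Gamma\ge2k$.*

The limit in part 2 is at most the shortest path coherence [1, Theorem 4]. That quantity was introduced to estimate the spark. With the norms (7), it also certifies convex recovery. Part 4 shows that the stable spark limits convex optimization even for exactly sparse errors and noise-free data.

### 3.4 The number of sensors

A sensor set is **$r$-contagious** if the hidden nodes can be ordered so that each has at least $r$ out-neighbours among the sensors and the earlier hidden nodes. This notion comes from bootstrap percolation, see [15]. The following result needs no genericity.

**Theorem 5.** *Let $\mathcal L=\mathcal N$ and $A_{ju}(T)\ne0$ for every edge $u\to j$.*

1. *If the system is $k$-stable, then $Z$ is $2k$-contagious. If it is linear and (3) recovers $k$ errors exactly for some admissible norms, then $Z$ is $(2k-1)$-contagious.*
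2. *Fix $d\ge3$, and let $g$ be a uniformly random $d$-regular graph with each edge used in both directions. There is $c_d>0$ such that the following holds with probability tending to one as $N\to\infty$. Any $d$ sensors give $\operatorname{spark}\Gamma=d+1$. But for every such system on $g$, $1$-stability requires $P\ge c_dN$. For linear systems, so does exact recovery of two errors by (3).*

## 4 Examples

### 4.1 A ring

Take a ring of $N\ge3$ nodes with couplings in both directions and $\mathcal L=\mathcal N$. Any two sensors give spark $3$. By Theorem 5, $1$-stability forbids adjacent hidden nodes. If there are none, depth $1$ on $Z$ and depth $2$ on $U$ give $\Lambda_a=\Lambda$. For generic weights, the minimal number of sensors for $1$-stability is therefore exactly $\lceil N/2\rceil$.

The mechanism is easy to see for unit couplings and zero diagonal. Suppose nodes $2$ and $3$ are hidden. If $\phi(0)=0$, the input $(-\phi,\dot\phi,-\phi)$ on nodes $1,2,3$ has zero output. An error $\dot\phi$ at node $2$ thus looks exactly like an error $\phi$ at node $1$ plus an inaccuracy $\phi$ at node $3$. Stability forces $\nu_2(\dot\phi)\le C\nu_3(\phi)$ and, by symmetry, $\nu_3(\dot\phi)\le C\nu_2(\phi)$. Iterating gives the contradiction

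$$\nu_2(1)\le C^{2n}\nu_2\big(t^{2n}/(2n)!\big)\to0.$$

### 4.2 A layered network

Take at least three layers of $n\ge2$ nodes each, and let $\mathcal L=\mathcal N$. Join every node to all nodes of the next layer, and measure the last layer. With the distance to the last layer as depth, $\Lambda_a=\Lambda$ and both sparks equal $n+1$. For generic weights, $2k$ sensors thus suffice for $k$-stability in arbitrarily large networks of this type.

Now add one sensor in the second layer. The same depth function still works. The distance to the nearest sensor does not, since it gives $|\Lambda_a(u)|=2$ in the first layer. General depth functions are therefore needed in Definition 3.

## 5 Discussion

Whether small inaccuracies can be ignored is, generically, a property of the influence graph. It is more demanding than the spark condition, because one depth function has to serve all candidate error locations at once. When such a function exists, it also says how often each error should be integrated before its size is measured.

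Our impossibility results concern bounds with the same norm on both sides, as in [1], and errors without a band limit. They do not exclude bounds that measure the neglected inaccuracies in a stronger norm than the reconstruction error. For nonlinear systems the positive result is local, and we have not estimated how the constants grow with $N$. We also leave open when exact but unstable convex recovery is possible in the borderline case where (6) equals $1/2$.

---

# Supplemental Text

The letter $K$ denotes a constant that may change from line to line. We write $\|\psi\|_\lambda=\|e^{-\lambda t}\psi\|_{L^p}$, summed over the components for vectors. By Young's inequality, convolution with a kernel bounded by $K$ on $[0,T]$ has operator norm at most $K/\lambda$. In particular, $\|I\psi\|_\lambda\le\|\psi\|_\lambda/\lambda$.

## S1 Sufficiency of the Stable Spark

**Proof of Theorem 1, part 1.** Choose $a\ge1$ such that all $S\subseteq\mathcal L$ with $|S|\le2k$ are $a$-independent. Let $m=\max_j a_j$, and let $x,x'$ be the trajectories for $w,w'$. Then $h=x-x'$ and $v=w-w'$ satisfy

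$$v=\dot h-\tilde Ah,\qquad h(0)=0,\qquad \tilde A=\int_0^1Df(x'+\kappa h)\,d\kappa.$$

For small $\rho$, the matrix $\tilde A$ is bounded in $C^m$ and uniformly close to $A$, independently of $w,w'$.

By Hall's theorem and genericity, $J_a(A(t))$ keeps full column rank when the rows of any such $S$ are deleted. Put $\tilde J=J_a(\tilde A)$. For small $\rho$, compactness gives

$$|\xi|\le K\,|(\tilde J(t)\xi)_{S^c}|\qquad(\xi\in\mathbb R^U,\ t\in[0,T]).\tag{S1}$$

Integration by parts and induction yield

$$I^n(\chi\psi)=\sum_{l=0}^n(-1)^l\binom nl I^l\big(\chi^{(l)}I^n\psi\big).$$

For an entry $\chi$ of $\tilde A$, for $n\le m$ and for $\lambda\ge1$, it follows that

$$\|I^n(\chi\psi)-\chi I^n\psi\|_\lambda\le K\lambda^{-1}\|I^n\psi\|_\lambda.$$

Set $\xi_u=I^{b_u}h_u$ for $u\in U$, noting that $b_u\ge0$. We have

$$I^{a_j}v_j=I^{a_j-1}h_j-\sum_uI^{a_j}(\tilde A_{ju}h_u).$$

In each term, a hidden state $h_u$ is integrated at least $b_u$ times. Equality holds precisely for the terms recorded in $\tilde J$. Hence

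$$\|I^{a_j}v_j-(\tilde J\xi)_j\|_\lambda\le K\big(\lambda^{-1}\|\xi\|_\lambda+\|h_Z\|_\lambda\big),\tag{S2}$$

with $K$ independent of $\lambda$. Insert this into (S1) and fix $\lambda$ large enough to absorb the term $\lambda^{-1}\|\xi\|_\lambda$. We obtain

$$\|\xi\|_\lambda\le K\Big(\sum_{j\notin S}\|I^{a_j}v_j\|_\lambda+\|h_Z\|_\lambda\Big).$$

By (S2), every $\|I^{a_j}v_j\|_\lambda$ obeys a bound of the same form. For fixed $\lambda$, the weight $e^{-\lambda t}$ only affects constants. Thus $\nu(v)\le K(\nu(v_{S^c})+\|h_Z\|_{L^p})$ for $\nu_i(\psi)=\|I^{a_i}\psi\|_{L^p}$.

Finally, let $S$ be the union of the sets attaining $\sigma_k(w)$ and $\sigma_k(w')$. Then $\nu(v_{S^c})\le\sigma_k(w)+\sigma_k(w')$, which proves (4). ∎

## S2 Raising Depths

Fix $r\ge1$. Let $\mathcal S$ consist of the subsets of $\mathcal L$ of size at most $r$ and of all singletons in $\mathcal N$. Given $a$, call $X\subseteq U$ *deficient* if $|\Lambda_a(X)\setminus S|<|X|$ for some $S\in\mathcal S$. A *critical pair* $(X,S)$ consists of an inclusion-minimal deficient set $X$ and such an $S$, chosen inside $\Lambda_a(X)$.

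**Lemma 1.** *Let $(X,S)$ be a critical pair.*

1. *$S$ is nonempty. For each $i\in S$, the set $X$ can be matched bijectively onto $(\Lambda_a(X)\setminus S)\cup\{i\}$, with each $u$ matched into $\Lambda_a(u)$.*
2. *$a_j\ge a_i-N$ for all $i\in S$ and $j\in\Lambda(X)$.*
3. *If $a^*\ge a$ and $S$ is $a^*$-independent, then $a^*_i>a_i$ for all $i\in S$.*

**Proof.** 1. We have $|\Lambda_a(X)|\ge|X|$. This is clear for $|X|=1$. Otherwise, take $u\in X$. The set $X\setminus\{u\}$ is not deficient, and testing it with a singleton in $\Lambda_a(X\setminus\{u\})$ gives the claim. Hence $S\neq\emptyset$.

Given $i\in S$, choose $u\in X$ with $i\in\Lambda_a(u)$. By minimality and Hall's theorem, $X\setminus\{u\}$ can be matched into $\Lambda_a(X)\setminus S$. That set has at most $|X|-1$ elements, so the matching is onto. Now match $u$ to $i$.

2. The set $X$ cannot be split into two nonempty parts with disjoint $\Lambda_a$-images, since one part would be deficient. The depths on $\Lambda_a(u)$ lie in $\{b_u,b_u+1\}$, so $|b_u-b_{u'}|\le1$ whenever $\Lambda_a(u)$ meets $\Lambda_a(u')$. Therefore

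$$a_j\ge\min_{u\in X}b_u\ge\max_{u\in X}b_u-|X|+1\ge a_i-|X|.$$

3. Suppose that $E=\{j\in\Lambda_a(X):a_j^*=a_j\}$ is nonempty. Let $X_0\neq\emptyset$ consist of the $u\in X$ for which $\Lambda_a(u)$ meets $E$. For these $u$, the minimum $b_u$ is the same for $a^*$ as for $a$, and so $\Lambda_{a^*}(u)\subseteq E$. Thus $|E\setminus S|\ge|X_0|$.

The proper subset $X_1=X\setminus X_0$ is not deficient, and $\Lambda_a(X_1)$ is disjoint from $E$. This gives $|\Lambda_a(X)\setminus S|\ge|X_0|+|X_1|$, a contradiction. Hence $E$ is empty. ∎

A *raising step* selects a critical pair $(X,S)$ and a node $i\in S$, and increases $a_i$ by one. If no step is possible, all members of $\mathcal S$ are $a$-independent, and so $r<\operatorname{spark}^*\Gamma$.

**Proof of Theorem 2.** Since $\operatorname{spark}^*\Gamma\le P+1\le N$, it suffices to decide whether $r<\operatorname{spark}^*\Gamma$ for each $r\le N$, and to find a witness if so.

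If a witness $a^*$ exists, shrink every gap larger than $2$ between its consecutive values to $2$. This preserves all sets $\Lambda_{a^*}(u)$, so we may assume $0\le a^*\le2N$. Perform raising steps from $a=0$. By Lemma 1(3), they preserve $a\le a^*$. Therefore the process stops within $2N^2$ steps if and only if a witness exists, and it then returns one.

It remains to find critical pairs. For $\mathcal L=\mathcal N$, a nonempty $X$ is deficient exactly if $|\Lambda_a(X)|<|X|+r$. By Hall's theorem, $Y\subseteq U$ contains a deficient set exactly if, for some $u\in Y$, the set $Y$ enlarged by $r$ copies of $u$ cannot be matched. Start with $Y=U$ and delete nodes as long as this test remains positive. The result is a minimal deficient set $X$. Any $\min(r,|\Lambda_a(X)|)$ elements of $\Lambda_a(X)$ form a suitable $S$. ∎

## S3 Necessity for Arbitrary Norms

Let $\Psi$ be the input-output map of $\dot h=A(t)h+w$, $h(0)=0$, defined for smooth inputs at all nodes. Consider the inequality

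$$\nu(v_S)\le C\big(\nu(v_{S^c})+\|\Psi v\|_{C^m}\big)\qquad(v\in\mathcal W,\ S\subseteq\mathcal L,\ |S|\le r).\tag{S3}$$

**Proposition 2.** *Assume (S3) for an admissible $\nu$.*

1. *If $A(T)$ is generic, then $r<\operatorname{spark}^*\Gamma$.*
2. *If $\mathcal L=\mathcal N$ and $A_{ju}(T)\ne0$ for all edges $u\to j$, then some depth function has $|\Lambda_a(u)|>r$ for all $u\in U$.*

The idea is that each raising step lets us bound one of the $\nu_i$ with one derivative less. On a short time interval, this cannot happen at all relevant nodes.

**Proof.** *Extension to all nodes.* Define a seminorm on smooth inputs at all nodes by

$$q(w)=\inf_{v\in\mathcal W}\big(\nu(v)+\|\Psi(w-v)\|_{C^m}\big).$$

It vanishes on $\ker\Psi$. For $i\notin\mathcal L$ put $\nu_i(\psi)=q(\psi e_i)$, and let $\nu$ now denote the sum over all nodes. These additional seminorms are bounded by multiples of the $C^m$-norm, and $q\le\nu$. We claim that

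$$\nu(w_S)\le(C+1)\,\nu(w_{S^c})\qquad(\Psi w=0,\ S\in\mathcal S).\tag{S4}$$

If $S=\{i\}$ with $i\notin\mathcal L$, then $\nu(w_S)=q(w_S)=q(w_{S^c})\le\nu(w_{S^c})$. If $S\subseteq\mathcal L$, apply (S3) to $w_{\mathcal L}+v$, whose output is $-\Psi(w_{\mathcal N\setminus\mathcal L}-v)$. The triangle inequality and the infimum over $v\in\mathcal W$ give

$$\nu(w_S)\le C\nu(w_{\mathcal L\setminus S})+(C+1)\,q(w_{\mathcal N\setminus\mathcal L}).$$

This proves (S4). Fix $m'$ such that all $\nu_i$ are bounded by multiples of the $C^{m'}$-norm.

*An infinite sequence of steps.* Suppose that part 1 is false. Then raising steps produce an infinite sequence $a^0,a^1,\dots$, using critical pairs $(X_n,S_n)$. Let $Q$ be the set of nodes raised infinitely often.

The set $Q$ meets $\mathcal L$. Otherwise all late $S_n$ would be singletons. By Lemma 1(3), the sequence would then stay below the distance to $Z$ plus a constant, which is impossible.

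Depths in $Q$ tend to infinity, and the others are bounded. By Lemma 1(2), there is $n_0$ with $\Lambda(X_n)\subseteq Q$ for all $n\ge n_0$. Choose $n_1>n_0$ such that $a^{n_1}_j>a^{n_0}_j$ for all $j\in Q$. Subtract a common constant from all depth functions so that $a^{n_1}\le-m'$.

*Comparison constants.* For $0<\tau<\min(1,T)$, let $\mathcal D_\tau$ be the space of smooth functions vanishing on $[0,T-\tau]$. On this space $I$ is invertible, with $I^{-1}=d/dt$, and $\|I\psi\|_\infty\le\tau\|\psi\|_\infty$. For $a\le-m'$, let $M(a)$ be the least constant such that

$$\nu_j(\psi)\le M(a)\,\|I^{a_j}\psi\|_\infty\qquad(j\in Q,\ \psi\in\mathcal D_\tau).$$

It is finite by the choice of $m'$, and positive because $Q$ meets $\mathcal L$. The choice of $n_1$ gives

$$M(a^{n_0})\le\tau M(a^{n_1}).\tag{S5}$$

We will show, with $K$ independent of all sufficiently small $\tau$, that

$$M(a^{n+1})\le K\,M(a^n)\qquad(n_0\le n<n_1).\tag{S6}$$

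Together these imply $1\le\tau K^{n_1-n_0}$, a contradiction for small $\tau$.

*One step.* Let $a=a^n$, let $(X,S)$ be the critical pair used, and let $i$ be the node raised. Put $J(t)=J_a(A(t))$. By Lemma 1(1) and genericity, the submatrix of $J(t)$ with columns $X$ and rows $(\Lambda_a(X)\setminus S)\cup\{i\}$ is invertible near $t=T$. On a fixed interval ending at $T$, there is therefore a smooth vector $\xi(t)$, supported in $X$, with

$$(J\xi)_i=1,\qquad (J\xi)_j=0\quad(j\notin S).$$

Given $\psi\in\mathcal D_\tau$, define

$$\phi=I^{a_i+1}\psi,\qquad h_u=\xi_u\,I^{-b_u-1}\phi\quad(u\in X),$$

and let $h$ vanish at all other nodes. Then $w=\dot h-Ah$ satisfies $\Psi w=0$. Its components lie in $\mathcal D_\tau$ and vanish outside $\Lambda(X)\subseteq Q$. By the definitions of $b_u$ and $J$,

$$w_j=(J\xi)_j\,I^{-a_j-1}\phi+\eta_j.$$

Here $\eta_j$ is a finite sum of terms $\chi I^l\phi$ with $l\ge-a_j$ and with smooth coefficients $\chi$ independent of $\psi$ and $\tau$. Since $I^{a_j}$ is the derivative of order $-a_j$, the Leibniz rule gives $\|I^{a_j}\eta_j\|_\infty\le K\|\phi\|_\infty$. Hence $\nu_j(\eta_j)\le KM(a)\|\phi\|_\infty$ for all $j$.

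Now $w_i=\psi+\eta_i$, and $w_j=\eta_j$ for $j\notin S$. By (S4),

$$\nu_i(\psi)\le K\,M(a)\,\|I^{a_i+1}\psi\|_\infty.$$

All other depths are unchanged by the step. This proves (S6) and part 1.

For part 2, allow only steps with $X=\{u\}$ and $S=\Lambda_a(u)$. Such a step exists whenever $|\Lambda_a(u)|\le r$. The matrix to be inverted is then a single nonzero entry. The same argument shows that this process stops. ∎

**Proof of Theorem 1, part 2.** Given $v\in\mathcal W$ and $|S|\le2k$, split $S$ into two sets $S_1,S_2$ of size at most $k$. Apply (4) to $w=\kappa v_{S_1}$ and $w'=w-\kappa v$ for small $\kappa>0$. Here $\sigma_k(w)=0$ and $\sigma_k(w')\le\kappa\nu(v_{S^c})$. By smooth dependence on parameters, $(\Phi(w)-\Phi(w'))/\kappa\to\Psi v$ in $C^m$ as $\kappa\to0$. This gives (S3) with $r=2k$, and Proposition 2 applies. ∎

## S4 Null Space Constants

A *circuit* of a subspace is a nonzero element of inclusion-minimal support. Circuits span the subspace, and there are finitely many up to scalar multiples. We use the fact that every vector $z$ of a real subspace is a sum of circuits $z^{(l)}$ with $|z_i|=\sum_l|z_i^{(l)}|$ for all $i$ [16]. Consequently, it suffices to test circuits in the definition of $\theta_r(a,\gamma)$.

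**Lemma 2.** *For each $a$ there is a rational matrix $G(s)$ such that*

$$G(s)H(s)\operatorname{diag}(s^{a_i})=B+E(s),$$

*where $E$ is strictly proper and $B$ is constant with $\ker B=V_a$. Every circuit of $V_a$ is the limit of $(s^{-a_i}v_i)_i$ for a circuit $v$ of $\mathcal K$.*

**Proof.** The case $H=0$ is trivial. Otherwise, keep a maximal independent set of rows of $H\operatorname{diag}(s^{a_i})$. Multiply by the inverse of a maximal square submatrix whose determinant has the largest degree. These operations preserve the kernel. By Cramer's rule the result is proper, and it contains an identity block. Its limit $B$ therefore has full row rank, and $V_a\subseteq\ker B$.

Let $z$ be a circuit of $\ker B$ with $z_j\ne0$. The columns of $B$ indexed by $\operatorname{supp}z\setminus\{j\}$ are independent. Extend them to a column basis $\mathcal B$. The equation $(B+E)v'=0$ has a unique solution with $v'_j=z_j$ and support in $\mathcal B\cup\{j\}$. This solution is a circuit and tends to $z$. Take $v_i=s^{a_i}v'_i$. Since circuits span $\ker B$, we also get $\ker B\subseteq V_a$. ∎

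**Proof of Theorem 3.** *The norms (7).* Let $p=2$. Adding $n$ to all depths replaces $G$ by $s^{-n}G$ and leaves $B$ and $E$ unchanged. We may thus assume that $a\ge0$ and that $G$ is strictly proper.

For $v\in\mathcal W$ put $u_i=I^{a_i}v_i$. Lemma 2 gives $Bu=G\Phi(v)-Eu$, where $G$ and $E$ act by convolution with continuous kernels. Let $z(t)$ be the orthogonal projection of $u(t)$ onto $V_a=\ker B$. Then

$$\|u-z\|_\lambda\le K\lambda^{-1}\big(\|u\|_\lambda+\|\Phi(v)\|_\lambda\big).\tag{S7}$$

We pass from vectors to functions by averaging, as in [17, 18]. Let $\omega$ be a standard Gaussian element of the finite-dimensional span of the functions $z_i$, equipped with the inner product of $\|\cdot\|_\lambda$. The vector $(\langle z_i,\omega\rangle)_i$ lies in $V_a$, and $\mathbb E|\langle z_i,\omega\rangle|=\sqrt{2/\pi}\,\|z_i\|_\lambda$. Hence

$$\sum_{i\in S}\gamma_i\|z_i\|_\lambda\le\theta_r(a,\gamma)\sum_i\gamma_i\|z_i\|_\lambda.$$

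Together with (S7), this proves (8) for large $\lambda$, and thereby "$\le$" in (6).

*Arbitrary norms.* Let $\nu$ be admissible, and define

$$F_i(R)=\sum_{n\ge0}R^n\,\nu_i(I^n1).$$

Since $I^n1=t^n/n!$, admissibility makes this series converge for every $R$. All its coefficients are positive, so $F_i$ grows faster than every polynomial. For fixed $l\ge0$ and $R\to\infty$, it follows that

$$\sum_{n\ge0}R^n\nu_i(I^{n+l}1)=(1+o(1))\,R^{-l}F_i(R).\tag{S8}$$

Fix representatives of the finitely many circuits of $\mathcal K$, each of the polynomial form $v_i(s)=\sum_{l\ge0}v_{il}s^{-l}$. For such a $v$ and each $n\ge0$, the input with components $w_i^{(n)}=\sum_lv_{il}I^{n+l}1$ has zero output, as one sees by Laplace transformation. By (S8) and the triangle inequality, the smallest $l$ with $v_{il}\neq0$ dominates, so

$$\sum_nR^n\nu_i(w_i^{(n)})=(1+o(1))\,|v_i(R)|\,F_i(R).$$

Sum the inequalities $\nu(w^{(n)}_S)\le\theta_r(\nu)\nu(w^{(n)})$ with weights $R^n$. For $|S|\le r$ we get

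$$\sum_{i\in S}F_i(R)|v_i(R)|\le\big(\theta_r(\nu)+o(1)\big)\sum_iF_i(R)|v_i(R)|.\tag{S9}$$

It remains to round the weights $F_i(R)$. Any $L$ points on $\mathbb R/\mathbb Z$ leave a gap of length at least $1/L$. Applying this to the numbers $\log_RF_i(R)$, we find $c\in\mathbb R$ and integers $a_i$, depending on $R$, with

$$R^cF_i(R)=\gamma_iR^{-a_i},\qquad1\le\gamma_i\le R^{1-1/L}.$$

Let $z$ be a circuit of this $V_a$. By Lemma 2, after scaling,

$$z_i=\lim_{s\to\infty}s^{-e-a_i}v_i(s),\qquad e=\max_i(\deg v_i-a_i),$$

for one of the fixed representatives $v$. The nonzero $z_i$ are leading coefficients of the $v_i$. Therefore

$$R^{c-e}F_i(R)|v_i(R)|=\begin{cases}(1+o(1))\,\gamma_i|z_i|,&z_i\ne0,\\ O(R^{-1/L}),&z_i=0.\end{cases}$$

There are only finitely many representatives. Hence these estimates are uniform in $a$ and $z$, and $\sum_i\gamma_i|z_i|$ is bounded away from zero. Thus (S9) yields $\theta_r(a,\gamma)\le\theta_r(\nu)+o(1)$. This proves "$\ge$" in (6). ∎

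## S5 Convex Recovery

For $r\ge k$, both kinds of null space constant satisfy $\theta_r\le(r/k)\theta_k$. This follows by selecting the $k$ largest terms in $S$.

**Proof of Theorem 4.** 1. Suppose that (8) holds with $r=k$ and $\theta<1/2$. We use the standard argument [13]. Let $v=\hat w-w^*$, and let $S$ attain $\sigma_k(w^*)$. From $\nu(\hat w)\le\nu(w^*)$ we get $\nu(v_{S^c})\le\nu(v_S)+2\sigma_k(w^*)$. Since $\|\Phi(v)\|_{L^2}\le2\epsilon$,

$$\nu(v)\le\frac{2\sigma_k(w^*)+4C\epsilon}{1-2\theta}.$$

Conversely, assume stable recovery, and take $0\ne v\in\ker\Phi$ and $|S|\le k$. Put $\kappa=0$ if $\nu(v_S)\ge\nu(v_{S^c})$. Otherwise define $\kappa\in(0,1/2]$ by $2\kappa\nu(v_{S^c})=\nu(v_{S^c})-\nu(v_S)$.

The inputs $w^*=v_S+\kappa v_{S^c}$ and $\hat w=w^*-v$ have equal outputs, and $\nu(\hat w)\le\nu(w^*)$. By (5), $\nu(v)\le C\kappa\nu(v_{S^c})$. This excludes $\kappa=0$ and gives $\nu(v_S)\le(1/2-1/C)\nu(v)$. Thus $\theta_k(\nu)<1/2$, and (6) applies.

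2. We use the coherence argument of [14]. Suppose $V_a\subseteq\ker B$ for a matrix $B$ with nonzero columns $B_i$ and coherence $\mu$. Put $\gamma_i=\|B_i\|_2$. Taking the inner product of $Bz=0$ with $B_i$ gives $\gamma_i|z_i|\le\mu\sum_{j\ne i}\gamma_j|z_j|$. Therefore

$$\theta_k(a,\gamma)\le\frac{k\mu}{1+\mu}.\tag{S10}$$

Now choose $a_i$ so that $s^{a_i}$ times the $i$-th column of $H$ has a finite nonzero limit $B_i$. Then $V_a\subseteq\ker B$ and $\mu=\lim\mu(s)$, so the bound in (S10) is less than $1/2$.

3. If $\theta_1(a,\gamma)<1/2$, then $\theta_2(a,\gamma)<1$. Thus (8) gives (S3) with $r=2$, and Proposition 2 gives $\operatorname{spark}^*\Gamma\ge3$.

Conversely, if $\operatorname{spark}^*\Gamma\ge3$, the system is $1$-stable. As shown in Section S3, (S3) then holds with $r=2$, so $\theta_2(\nu)<1$. By (6), some $V_a$ contains no nonzero vector with at most two nonzero entries. The matrix $B$ of Lemma 2 then has nonzero columns and coherence less than one. Apply (S10) with $k=1$.

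4. For $v\in\ker\Phi$, the inputs $v_S$ and $-v_{S^c}$ have equal outputs. Exact recovery therefore implies $\theta_k(\nu)\le1/2$, and hence $\theta_{2k-1}(\nu)<1$. By Theorem 3, (S3) holds with $r=2k-1$ for norms of the form (7). Genericity has not been used up to this point. Proposition 2(1) completes the proof. ∎

## S6 Contagious Sensor Sets

**Proof of Theorem 5.** 1. We have seen that the two hypotheses imply (S3) with $r=2k$ and $r=2k-1$, respectively. By Proposition 2(2), some $a$ has $|\Lambda_a(u)|>r$ for all $u\in U$. Each hidden node $u$ thus has at least $r$ out-neighbours of depth $b_u<a_u$. Order the hidden nodes by increasing depth.

2. For fixed $d\ge3$, a random $d$-regular graph is $d$-connected with probability tending to one [19]. By Menger's theorem, any $d$ sensors then give spark $d+1$.

By part 1, either recovery property makes $Z$ a $2$-contagious set. Linear lower bounds for such sets are known, see [15], and we include the short counting argument. If $4P\le N$, the sensors and the first $3P$ hidden nodes form a set of $n=4P$ nodes spanning at least $3n/2$ undirected edges.

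In the configuration model, expose the partners of the half-edges of a fixed set of $n\le N/4$ nodes one at a time. There are at most $dn$ exposures, and each lands in the set with conditional probability at most $2n/N$. The expected number of $n$-sets spanning at least $3n/2$ edges is therefore at most

$$\binom Nn2^{dn}\Big(\frac{2n}N\Big)^{3n/2}\le\Big(K_d\sqrt{n/N}\Big)^n.$$

Choose $0<\varepsilon_d\le1/4$ with $K_d\sqrt{\varepsilon_d}\le1/2$. The sum over $1\le n\le\varepsilon_dN$ tends to zero by dominated convergence. The configuration model is simple with probability bounded away from zero, and is uniform conditional on that event [19]. With probability tending to one, every $2$-contagious set therefore has more than $\varepsilon_dN/4$ elements. ∎
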